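\documentclass{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\dead}{\mathsf{end}}
\newcommand{\bd}{\blacklozenge}
\newcommand{\bb}{\blacksquare}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Contingency, accident and the classification\\ of modal languages of depth one}
\author{Claude}
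\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contingency and accident are two of many notions that are defined from necessity without nesting it. In this paper, we classify all languages based on such notions. Over Kripke models with one accessibility relation, and in the presence of the Boolean connectives, every set of operators of modal depth one, of any arities, is equivalent to one on an explicit list. The list is built from graded forms of contingency, accident and false belief, and the constant $\Box\bot$. We then prove a dichotomy. Six of these languages have Craig interpolation, and every logic formulated in them is a fragment of a normal modal logic. In each of the others interpolation fails, and one axiom added to the minimal logic gives a logic that is the fragment of no normal modal logic. In particular, some finitely axiomatizable logic of contingency does not arise from any normal logic of necessity. Finally, apart from propositional logic and full modal logic, the language of contingency and accident is the only language on the list that is closed under action models without factual change.
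\end{abstract}

\section{Introduction}

A proposition is contingent when it could be true and could be false, and accidental when it is true but could be false. Under an epistemic reading these notions become ignorance and unknown truth. Each has been taken as the sole primitive of a modal language: contingency by Montgomery and Routley~\cite{MR66} and then in~\cite{Cresswell88,Humberstone95,Kuhn95,Zolin99,FWD14,FWD15}, and accident by Marcos~\cite{Marcos05} and then in, e.g., \cite{GV16}. The same has been done for false belief~\cite{Steinsvold11} and for a long list of related notions, for which we refer to~\cite{DY26}. The same questions recur in these studies. How much of necessity does the new primitive retain? Can its logics be recovered from normal modal logics? Does it admit reduction axioms for dynamic operators?

Fan~\cite{Fan18} put contingency $\nabla$ and accident $\bullet$ into one language $\LL(\nabla,\bullet)$, with a single accessibility relation for both, and continued its study in~\cite{Fan21}. Three features of that work are our point of departure. First, necessity is `almost definable' by a schema {\bf NAD}, which has no evident connection with the earlier schema AD for contingency~\cite{FWD14}. Second, the language is blind to a certain change of arrows, called mirror reduction, which differs from the changes used for $\nabla$ in~\cite{Humberstone95} and for $\bullet$ in~\cite{Marcos05}. Third, public announcements can be eliminated, and Fan remarks that the same can be done for action models.

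We show that the first two features are instances of general laws for operators of modal depth one, and that the third singles out $\LL(\nabla,\bullet)$. A language generated by such operators is determined by the changes of arrows to which it is blind, and the possible kinds of change can be listed completely.

The list allows us to answer a basic question about these languages: is a logic of contingency always the logic of contingency \emph{of some necessity}? The familiar systems were obtained by starting from a normal modal logic and axiomatizing its contingency fragment. But one may also add axioms about $\nabla$ directly to the minimal system. We prove that the result need not be the fragment of any normal modal logic. Once accident is added to the language this can no longer happen, and we determine exactly the languages of depth one in which it can.

The model for a classification of this kind is Post's description of the Boolean clones~\cite{Post41}. Its modal analogues, going back to Kuznetsov and Ra\c{t}\u{a}, are surveyed in~\cite{BCGM26}. The positive results reported there mainly concern locally tabular logics such as {\bf S5}, or `simple' fragments, given by Boolean functions together with $\Box$ or $\Diamond$; contingency is that survey's opening example of a fragment which is not simple. Ding and Yang~\cite{DY26} define bisimulations for arbitrary unary bundled modalities and give a method of axiomatization for many of them. They point out that no uniform way of finding almost-definability schemas had been provided. We supply one for depth one and a single relation. Translations that carry results from normal logics to weaker languages are developed in~\cite{GV16,Yago26}, and the positive half of our dichotomy uses this idea. Interpolation for several reflexive contingency logics is due to Zolin~\cite{Zolin02}; it turns out to fail for the minimal one.

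Throughout, languages contain all Boolean connectives and are interpreted over all Kripke models with one relation. Our results are as follows.
\begin{enumerate}
\item A complete list of the languages generated by operators of depth one, with their inclusions. Unary operators give exactly ten of them. At depth two there are continuum many languages (Sec.~\ref{sec.expre}).
\item An almost-definability schema, for necessity or for its reflexive version, in every nontrivial language on the list (Sec.~\ref{sec.ad}).
\item Exactly six languages on the list have Craig interpolation (Sec.~\ref{sec.ad}).
\item In those six languages every logic is a fragment of a normal modal logic. In each of the others, some logic with a single extra axiom is not (Sec.~\ref{sec.ext}).
\item A determination of the languages on the list that are closed under announcements, and of those closed under action models without factual change (Sec.~\ref{sec.dynamic}).
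\end{enumerate}

\section{Syntax and semantics}\label{sec.syntax}

Let $\LL(\Diamond)$ be the set of modal formulas over a countably infinite set of variables, with the constants $\top$ and $\bot$. Formulas are interpreted as usual in Kripke models $\M=\lr{S,R,V}$. We write $R(s)$ for the set of successors of $s$. Validity and equivalence refer to the class of all models. The formula $\dead:=\Box\bot$ is true exactly at the dead ends. We use the following standard facts~\cite{CZ97}: modal formulas are invariant under bisimulation; up to equivalence, there are finitely many formulas of a given depth in finitely many given variables; and the minimal normal logic {\bf K} is decidable and has the finite model property and Craig interpolation.

\begin{definition}
A \emph{language} is a set $\LL\subseteq\LL(\Diamond)$ that contains all propositional formulas and is closed under equivalence and under substituting members for the variables of members. The least language containing a set $\Phi$ is denoted by $\LL(\Phi)$. A \emph{depth-one language} is a language $\LL(\Phi)$ where every member of $\Phi$ has modal depth at most one.
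\end{definition}

Up to equivalence, $\LL(\Phi)$ consists of the formulas built with the Boolean connectives and with the members of $\Phi$ used as operators. These operators may be nested freely, and $\Phi$ may be infinite. For example, $\LL(\emptyset)$ is propositional logic, and $\LL(\nabla,\bullet)$ is generated by $\nabla p=\Diamond p\land\Diamond\neg p$ and $\bullet p=p\land\Diamond\neg p$. As usual, $\Delta=\neg\nabla$ and $\circ=\neg\bullet$.

We need graded versions of these operators. For $n\geq1$, the variables $p_0,\dots,p_{n-1}$ divide every model into $n+1$ \emph{cells}
\[
c_i=p_i\land\bigwedge_{j<i}\neg p_j\quad(i<n),\qquad c_n=\bigwedge_{j<n}\neg p_j .
\]

\begin{definition}
For $n\geq 1$, the $n$-ary operators $\nabla_n$, $\bullet_n$ and $\W_n$ are given by
\[
\nabla_n=\bigwedge_{i=0}^n\Diamond c_i,\qquad
\bullet_n=c_0\land\bigwedge_{i=1}^n\Diamond c_i,\qquad
\W_n=\bullet_n\land\Box\neg c_0 .
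\]
In a list of generators, the index $\infty$ means that the operator is omitted.
\end{definition}

Thus $\nabla_1=\nabla$ and $\bullet_1=\bullet$, while $\W_1\neg p$ says that $p$ is consistently but wrongly believed. The false belief operator $\Box p\land\neg p$ of~\cite{Steinsvold11} generates $\LL(\W_1,\dead)$.

\section{Expressivity results}\label{sec.expre}

\subsection{Rewiring}

A \emph{picture} is a finite set $X\subseteq\mathbb{N}$, thought of as the set of successors of the world $0$. It \emph{has a loop} if $0\in X$, and its \emph{rank} is $|X\setminus\{0\}|$. Let $v$ give a truth assignment to each natural number, and let $\chi$ have depth at most one. We write $X,v\vDash\chi$ if $\chi$ is true at $0$ when $R(0)=X$ and the valuation is $v$. A map $f:\mathbb{N}\to\mathbb{N}$ is \emph{pointed} if $f(0)=0$. For such maps we have
\begin{equation}\label{eq.nat}
f[X],v\vDash\chi\iff X,v\circ f\vDash\chi .
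\end{equation}

\begin{definition}
A \emph{congruence} is an equivalence relation $\approx$ on pictures such that $X\approx Y$ implies $f[X]\approx f[Y]$ for all pointed $f$. For a set $\Phi$ of formulas of depth at most one, put $X\approx_\Phi Y$ if $X$ and $Y$ satisfy the same members of $\Phi$ under every $v$.
\end{definition}

By~(\ref{eq.nat}), $\approx_\Phi$ is a congruence. This way of looking at operators is familiar from coalgebraic modal logic, as is the use of induction on depth to prove expressivity~\cite{Pattinson04,Schroeder08}.

\begin{definition}[Rewiring]
Let $\approx$ be a congruence and $\M=\lr{S,R,V}$ a finite model. A \emph{rewiring} of $\M$ at $s$ replaces $R(s)$ by a set $T\subseteq S$ such that $h[R(s)]\approx h[T]$ for some, equivalently every, injection $h:S\to\mathbb{N}$ with $h(s)=0$. A formula is \emph{$\approx$-invariant} if no rewiring of a finite model changes its extension.
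\end{definition}

A formula of depth at most one is $\approx$-invariant just when it has the same value on $\approx$-related pictures under every $v$. Indeed, a rewiring at $s$ can affect its value only at $s$, and any pair $X\approx Y$ gives a rewiring of a model on $X\cup Y\cup\{0\}$.

\begin{proposition}\label{prop.rewire}
Let the members of $\Phi$ have depth at most one. A modal formula $\phi$ belongs to $\LL(\Phi)$ iff it is $\approx_\Phi$-invariant. In that case it can be written with its own variables, and with the operators of $\Phi$ nested no deeper than the modal depth of $\phi$.
\end{proposition}

\begin{proof}
The invariant formulas form a language containing $\Phi$, which gives one direction.

For the other, consider only the variables of $\phi$ and only finite pointed models. Write $\equiv_j$ for agreement on all formulas in which the operators of $\Phi$ are nested at most $j$ deep. These formulas have modal depth at most $j$, so $\equiv_j$ has finitely many classes, each defined by one of them. Let $\sim_j$ be the equivalence relation generated by rewiring and by agreement on all modal formulas of depth at most $j$. We claim that $\equiv_j$ is included in $\sim_j$. An invariant $\phi$ of depth $j$ is then constant on each $\equiv_j$-class. By the finite model property, it is equivalent to a disjunction of defining formulas, as required.

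The claim is clear for $j=0$. Let $j>0$ and $(\M,s)\equiv_j(\M',s')$. Number the $\equiv_{j-1}$-classes $0,\dots,r$ so that $s$ is in class $0$, and choose representatives $\N_1,\dots,\N_r$ of the other classes. Let $X$ and $X'$ be the sets of numbers of the classes met by the successors of $s$ and of $s'$. For $Y\subseteq\{0,\dots,r\}$, form $\K_Y$ from the disjoint union of the $\N_i$ by adding a root $o$ with the valuation of $s$. The root sees the distinguished point of $\N_i$ for $i\in Y\setminus\{0\}$, and sees itself iff $0\in Y$.

\emph{Step 1: $(\K_X,o)\equiv_j(\M,s)$.} The two points are $\equiv_0$-equivalent. If they are $\equiv_i$-equivalent with $i<j$, then their successors meet the same $\equiv_i$-classes, the loop at $o$ matching the successors of $s$ in class $0$. Since the operators have depth at most one, the points are $\equiv_{i+1}$-equivalent.

\emph{Step 2: $(\K_X,o)\sim_j(\M,s)$.} Pass from $(\M,s)$ to a bisimilar model with a new root which sees, for each $t\in R(s)$, the point $t$ in a separate copy of $\M$. Replacing one of these components by a $\sim_{j-1}$-equivalent one does not change the $\sim_j$-class of the root; this is immediate for both kinds of generating step. By the induction hypothesis we may therefore replace each component of class $i\geq1$ by $\N_i$ and, using Step~1, each component of class $0$ by $(\K_X,o)$. The result is bisimilar to $(\K_X,o)$. In the same way, $(\K_{X'},o)\sim_j(\M',s')$.

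\emph{Step 3: $X\approx_\Phi X'$.} Take $\chi(p_1,\dots,p_n)\in\Phi$ and any $v$. Let $\psi_h$ be the disjunction of the defining formulas of the classes $i$ for which $v(i)$ makes $p_h$ true. Then $X,v\vDash\chi$ iff $\M,s\vDash\chi(\psi_1,\dots,\psi_n)$, and likewise for $X'$ and $s'$. The points $s$ and $s'$ agree on this formula.

By Step~3, $\K_{X'}$ is a rewiring of $\K_X$, and the claim follows from Step~2.
\end{proof}

\begin{corollary}\label{cor.order}
For sets $\Phi,\Psi$ of formulas of depth at most one, $\LL(\Phi)\subseteq\LL(\Psi)$ iff ${\approx_\Psi}\subseteq{\approx_\Phi}$. Given a finite such $\Phi$ and any modal formula $\phi$, one can decide whether $\phi\in\LL(\Phi)$.
\end{corollary}

\begin{proof}
The first part is Prop.~\ref{prop.rewire} applied to the members of $\Phi$. For the second, that proposition leaves finitely many candidates up to equivalence, and they can be listed effectively and tested in {\bf K}.
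\end{proof}

We may thus speak of \emph{the} congruence of a depth-one language.

\subsection{The classification}

\begin{lemma}\label{lem.collapse}
Let $\approx$ be a congruence and $X\approx Y$. Then either $X\setminus\{0\}=Y\setminus\{0\}$, or $X\approx Y\approx\{0\}$.
\end{lemma}

\begin{proof}
Suppose, without loss of generality, that $a\in X\setminus Y$ and $a\neq0$. Take $b\notin X\cup\{0\}$. The map that sends $a$ to $b$ and moves nothing else fixes $Y$, so $X\approx Y\approx(X\setminus\{a\})\cup\{b\}$. Now apply pointed permutations. In every picture with the same rank and loop status as $X$, we may exchange any nonzero element for any new nonzero element without changing the $\approx$-class. Repeating this gives a nonempty $X'\approx X$ that shares no nonzero element with $X$. The map that sends $X'$ to $0$ and moves nothing else then gives $\{0\}\approx X$.
\end{proof}

Write $[n]=\{1,\dots,n\}$. The \emph{parameters} $(e;k,l,m)$ of a congruence, or of a depth-one language, are defined as follows. Put $e=1$ if $\emptyset\approx\{0\}$, and $e=0$ otherwise. With $\sup\emptyset=0$, put
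\[
\begin{array}{rcl}
k&=&\sup\{n\geq1\mid [n]\approx\{0\}\},\\
l&=&\sup\{n\geq1\mid [n]\cup\{0\}\approx\{0\}\},\\
m&=&\sup\{n\geq1\mid [n]\approx[n]\cup\{0\}\}.
\end{array}
\]

\begin{lemma}\label{lem.param}
Let $\approx$ be a congruence with parameters $(e;k,l,m)$.
\begin{enumerate}
\item[(i)] The class $C$ of $\{0\}$ consists of the nonempty loopless pictures of rank at most $k$, the pictures with a loop of rank at most $l$, and $\emptyset$ if $e=1$. Two distinct pictures are related iff both are in $C$, or they differ only in the loop and have rank between $1$ and $m$.
\item[(ii)] Inclusion of congruences is the coordinatewise order on parameters, and intersection is the coordinatewise minimum.
\item[(iii)] Either $k=\min(l,m)$, or $(k,l,m)=(n,n-1,n-1)$ for some finite $n\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $n\geq 1$, a pointed map sends $[n+1]$ onto $[n]$, so the sets defining $k,l,m$ are initial segments. Together with invariance under pointed permutations and Lemma~\ref{lem.collapse}, this gives (i). Each of the conditions $e=1$, $n\leq k$, $n\leq l$, $n\leq m$ says that one particular pair is related, so (ii) follows.

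For (iii), apply transitivity to $\{0\}$, $[n]$ and $[n]\cup\{0\}$. Any two of $n\leq k$, $n\leq l$, $n\leq m$ imply the third, so the least of $k,l,m$ occurs at least twice. Hence $k=\min(l,m)$ or $l=m<k$. Moreover, if $[n]\approx\{0\}$, then sending $n$ to $0$ gives $[n-1]\cup\{0\}\approx\{0\}$. Hence $k\leq l+1$.
\end{proof}

\begin{theorem}[Classification]\label{thm.class}
The depth-one languages are exactly
\[
\LL(\nabla_n),\qquad \LL(\nabla_n,\dead),\qquad \LL(\bullet_i,\W_j),\qquad \LL(\bullet_i,\W_j,\dead),
\]
where $1\leq n<\infty$ and $1\leq i,j\leq\infty$. They are pairwise distinct. Their parameters are
\[
\LL(\nabla_n):\ (1;n,n-1,n-1),\qquad \LL(\bullet_i,\W_j):\ (1;\min(i,j)-1,i-1,j-1),
\]
and adding $\dead$ changes $e$ to $0$. One language is included in another iff its parameters are coordinatewise at least as large.
\end{theorem}

\begin{proof}
The operators $\nabla_n,\bullet_n,\W_n$ are always false on $\{0\}$. So for each of them, $C$ consists of the pictures on which it cannot be made true. Now $\nabla_n$ can be made true on $X$ iff $|X|>n$; $\bullet_n$ iff $X$ has rank at least $n$; and $\W_n$ iff $X$ is loopless of rank at least $n$. This determines $e,k,l$. For $\nabla_n$ and $\W_n$, Lemma~\ref{lem.param}(iii) then determines $m$, while the value of $\bullet_n$ never depends on the loop. Finally, $\dead$ only tests for emptiness. We obtain
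\[
\begin{array}{ll@{\qquad}ll}
\nabla_n:&(1;n,n-1,n-1),&\bullet_n:&(1;n-1,n-1,\infty),\\
\W_n:&(1;n-1,\infty,n-1),&\dead:&(0;\infty,\infty,\infty).
\end{array}
\]
Taking minima gives the stated parameters. These run exactly once through the possibilities left by Lemma~\ref{lem.param}(iii). Now apply Cor.~\ref{cor.order} and Lemma~\ref{lem.param}(ii).
\end{proof}

The language $\LL(\Diamond)$ has parameters $(0;0,0,0)$, and $\LL(\nabla,\bullet)$ has $(1;0,0,0)$. The latter is also generated by $\nabla$ and $\W_1$, and by $\bullet$ and $\W_1$. So any two of contingency, accident and consistent false belief define the third. The rewirings for $\LL(\nabla)$, $\LL(\bullet)$ and $\LL(\nabla,\bullet)$ are generated by the reductions of~\cite{Humberstone95}, \cite{Marcos05} and~\cite{Fan18}, respectively, together with their inverses.

\begin{corollary}\label{cor.ten}
Let the members of $\Phi$ have depth at most one.
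\begin{enumerate}
\item[(i)] Necessity belongs to $\LL(\Phi)$ iff $\emptyset$, $\{0\}$, $\{1\}$, $\{0,1\}$ are pairwise unrelated by $\approx_\Phi$.
\item[(ii)] If the members of $\Phi$ are unary, then $\LL(\Phi)$ is one of ten languages: $\LL(\emptyset)$, $\LL(\nabla)$, $\LL(\bullet)$, $\LL(\W_1)$, $\LL(\nabla,\bullet)$, and their expansions by $\dead$.
\end{enumerate}
\end{corollary}

\begin{proof}
The condition in (i) says that all parameters are $0$. In (ii), equation~(\ref{eq.nat}) shows that $X\approx_\Phi Y$ iff $f[X]\approx_\Phi f[Y]$ for all pointed maps $f$ into $\{0,1\}$. So $\approx_\Phi$ is determined by $e$ and by which of $k,l,m$ are positive. If two of these are positive then so is the third. This leaves ten cases, and the ten languages listed are distinct.
\end{proof}

The restriction on depth cannot be relaxed if the list is to remain countable.

\begin{proposition}
Continuum many languages are generated by sets of formulas of depth two.
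\end{proposition}

\begin{proof}
For $n\geq2$, with cells $c_0,\dots,c_n$, let
\[
H_n=\Box\neg\nabla_n\land\bigwedge_{i=0}^n\Diamond\Big(\Box\neg c_i\land\bigwedge_{j\neq i}\Diamond c_j\Big).
\]
It suffices to show that $H_n\notin\LL(\{H_h\mid h\neq n\})$. Take dead ends $v_0,\dots,v_n$, worlds $u_i$ seeing all $v_j$ with $j\neq i$, a world $u$ seeing all $v_j$, and a root seeing $u_0,\dots,u_n$. In a second frame let the root see $u$ as well. With $v_i$ in cell $i$, $H_n$ is true at the root of the first frame only.

For $h\neq n$, however, $H_h$ is false everywhere in both frames under every valuation. It could hold only at the root, and only if all $h+1$ cells occur among the $v_j$, so that $h<n$. But then some $v_i$ shares its cell with another $v_j$, and $u_i$ satisfies $\nabla_h$. Hence formulas built from these $H_h$ have the same extensions in both frames.
\end{proof}

\section{Almost definability and interpolation}\label{sec.ad}

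Call a depth-one language \emph{trivial} if it is $\LL(\emptyset)$ or $\LL(\dead)$, equivalently if $k=\infty$. With a nontrivial language we associate a number $N$, \emph{guards} $\gamma_n$ and a diamond $\bd$:
\[
\begin{array}{|l|lll|}
\hline
m<\infty& N=\max(k,m)+1,&\gamma_n=\W_n,&\bd q=\Diamond q\\
m=\infty& N=k+1,&\gamma_n=\bullet_n,&\bd q=q\vee\Diamond q\\
\hline
\end{array}
\]
We write $\bb$ for $\neg\bd\neg$. Note that a guard implies its first argument, and that $\gamma_n$ can hold only at a world with at least $n$ successors.

\begin{proposition}[Almost definability]\label{prop.ad}
Let $\LL$ be a nontrivial depth-one language and $n\geq N$. Then $\gamma_n$ and $\gamma_n\land\bd q$ belong to $\LL$. Consequently $\vDash\gamma_n\to(\bb q\lra\delta)$ for some $\delta\in\LL$.
\end{proposition}

\begin{proof}
Suppose $X,v\vDash\gamma_n\land\bd q$ and $X\approx Y$. If $m<\infty$, then $X$ is loopless of rank greater than $k$ and $m$, so $Y=X$ by Lemma~\ref{lem.param}. If $m=\infty$, then $k=l$ and $X\notin C$. So $Y$ differs from $X$ at most in the loop, on which $\bullet_n\land(q\vee\Diamond q)$ does not depend. In both cases $Y,v\vDash\gamma_n\land\bd q$, and Prop.~\ref{prop.rewire} applies. Substituting $\top$ for $q$ gives $\gamma_n\in\LL$. Finally take $\delta=\neg(\gamma_n\land\bd\neg q)$.
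\end{proof}

The same test shows that $\nabla p\land\Box q\in\LL(\nabla)$ and $\bullet p\land\Box q\in\LL(\nabla,\bullet)$, which accounts for the existence of both AD and {\bf NAD}. We shall use Prop.~\ref{prop.ad} in the following form.

\begin{fact}\label{fact.guard}
Let $g$ be an instance of $\gamma_n$, $n\geq N$, with arguments in $\LL$. The conjunction of $g$ with any Boolean combination of formulas $\chi$ and $\bd\chi$, where $\chi$ ranges over $\LL$, belongs to $\LL$.
\end{fact}

Six languages will play a special role. Each is generated by a single box $\boxplus$, that of a relation $R^*$ obtained by modifying every successor set as indicated on pictures:
\[
\begin{array}{|l|l|l|l|}
\hline
\text{language}&\text{parameters}&\boxplus p&X^*\\
\hline
\LL(\Diamond)&(0;0,0,0)&\Box p&X\\
\LL(\nabla,\bullet)&(1;0,0,0)&\Box p\land(\dead\to p)&X,\text{ but }\emptyset^*=\{0\}\\
\LL(\bullet)&(1;0,0,\infty)&p\land\Box p&X\cup\{0\}\\
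\LL(\bullet,\dead)&(0;0,0,\infty)&\dead\vee(p\land\Box p)&X\cup\{0\},\text{ but }\emptyset^*=\emptyset\\
\LL(\emptyset)&(1;\infty,\infty,\infty)&p&\{0\}\\
\LL(\dead)&(0;\infty,\infty,\infty)&\dead\vee p&\{0\},\text{ but }\emptyset^*=\emptyset\\
\hline
\end{array}
\]
Indeed, the congruence of $\boxplus$ relates $X$ and $Y$ iff $X^*=Y^*$, and so has the parameters shown. We call these six languages \emph{normal}. For $\LL(\nabla,\bullet)$ an explicit definition is
\[
\boxplus p\lra(p\land\circ p)\vee(\Delta p\land\bullet\neg p),
\]
so contingency and accident define necessity on serial models.\footnote{The argument for the opposite claim in Sec.~3 of the preprint~\cite{Fan18} overlooks that $\nabla p$ separates the worlds $t$ and $t'$ of its example. See also~\cite{Fan21}, which revisits the expressivity results.}

\begin{fact}\label{fact.tau}
Let $\LL$ be normal, and let $\tau$ replace $\Box$ by $\boxplus$ throughout a formula, reading $\Diamond$ as $\neg\Box\neg$. Then $\tau$ maps $\LL(\Diamond)$ into $\LL$ and preserves validity, and $\tau\psi$ is equivalent to $\psi$ for every $\psi\in\LL$.
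\end{fact}

\begin{proof}
The extension of $\tau\psi$ in $\lr{S,R,V}$ is that of $\psi$ in $\lr{S,R^*,V}$. Since $R^{**}=R^*$ in all six cases, a formula built from $\boxplus$ has the same extension in these two models.
\end{proof}

A language $\LL$ has \emph{interpolation} if for all $\phi,\psi\in\LL$ with $\vDash\phi\to\psi$ there is a $\theta\in\LL$ in their common variables with $\vDash\phi\to\theta$ and $\vDash\theta\to\psi$. We now show that interpolation removes the guard from Prop.~\ref{prop.ad}. Interpolation is used to force expressive power in a similar way, for languages extending $\LL(\Diamond)$, by ten Cate~\cite{tenCate05}.

\begin{proposition}\label{prop.closure}
Let $\LL'$ be any language with interpolation that includes a nontrivial depth-one language $\LL$. If $\LL$ has $m<\infty$ then $\LL(\nabla,\bullet)\subseteq\LL'$. If $\LL$ has $m=\infty$ then $\LL(\bullet)\subseteq\LL'$.
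\end{proposition}

\begin{proof}
Take disjoint tuples $\bar p,\bar p'$ of variables other than $q$. Let $\theta(q)\in\LL'$ be an interpolant for the valid implication
\[
\gamma_N(\bar p)\land\bd q\ \to\ \neg(\gamma_N(\bar p')\land\neg\bd q).
\]
Suppose $s$ has a successor in $\M$. Take $N$ disjoint copies of $\M$ and a new root which agrees with $s$ on $q$ and sees all copies of the successors of $s$. With respect to $q$, the root is bisimilar to $s$. Interpret $\bar p$ and $\bar p'$ so that the root is in cell $0$ and the $i$-th copy in cell $i$. Both guards hold at the root, so $\theta\lra\bd q$ holds there, and hence at $s$.

At dead ends, $\theta$ is a fixed truth function of $q$. If this is the identity, then $\theta$ is the dual of the box $\boxplus$ of $\LL(\nabla,\bullet)$ when $m<\infty$, and of $\LL(\bullet)$ when $m=\infty$. Otherwise $\theta(\bot)\vee\neg\theta(\top)$ is equivalent to $\dead$. Then that dual is $(\neg\dead\land\theta)\vee(\dead\land q)$, which is again in $\LL'$.
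\end{proof}

\begin{theorem}\label{thm.interp}
A depth-one language has interpolation iff it is one of the six normal languages. Moreover, $\LL(\nabla,\bullet)$ is the least of all languages, of any depth, that contain $\nabla$ and have interpolation.
\end{theorem}

\begin{proof}
If $\LL$ is normal and $\theta$ is an interpolant in {\bf K} for two members of $\LL$, then $\tau\theta$ is an interpolant in $\LL$ by Fact~\ref{fact.tau}. Conversely, the trivial languages are normal. If a nontrivial $\LL$ has interpolation, then Prop.~\ref{prop.closure} with $\LL'=\LL$ shows that $(k,l,m)$ is $(0,0,0)$ or $(0,0,\infty)$. The last claim is Prop.~\ref{prop.closure} for $\LL=\LL(\nabla)$.
\end{proof}

\section{Extensions}\label{sec.ext}

We turn from minimal logics to their axiomatic extensions.

\begin{definition}
An \emph{$\LL$-logic} is a set $\Lambda\subseteq\LL$ that contains the valid members of $\LL$ and is closed under modus ponens, substitution of members of $\LL$, and replacement: if $\chi,\phi_i,\psi_i\in\LL$ and $\phi_i\lra\psi_i\in\Lambda$ for all $i$, then $\chi(\bar\phi)\lra\chi(\bar\psi)\in\Lambda$. A \emph{companion} of $\Lambda$ is a normal modal logic $\Gamma$ with $\Gamma\cap\LL=\Lambda$.
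\end{definition}

Up to equivalence of formulas, the $\LL(\nabla)$-logics are the extensions by axiom schemas of Kuhn's finite minimal system~\cite{Kuhn95}, and the $\LL(\nabla,\bullet)$-logics are those of the system ${\bf K}^{\nabla\bullet}$ of~\cite{Fan18}.

\begin{theorem}[Dichotomy]\label{thm.dich}
For a depth-one language $\LL$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\LL$ is one of the six normal languages.
\item[(ii)] $\LL$ has interpolation.
\item[(iii)] Every $\LL$-logic has a companion.
\item[(iv)] For every $\alpha\in\LL$, the least $\LL$-logic containing $\alpha$ has a companion.
\end{enumerate}
\end{theorem}

In view of Thm.~\ref{thm.interp}, it remains to prove that (i) implies (iii) and that (iv) implies (i).

\subsection{Normal languages}

Let $\LL$ be normal and $\Lambda$ an $\LL$-logic. Put $\Gamma=\{\phi\mid\tau\phi\in\Lambda\}$. By Fact~\ref{fact.tau}, $\Gamma$ contains {\bf K} and $\Gamma\cap\LL=\Lambda$. It is closed under modus ponens and substitution, because $\tau$ commutes with the Boolean connectives and with substitution. If $\tau\phi\in\Lambda$, then replacement gives $\boxplus\tau\phi\lra\boxplus\top\in\Lambda$, and $\boxplus\top$ is valid. So $\Gamma$ is closed under necessitation and is a companion of $\Lambda$. This proves that (i) implies (iii).

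\begin{corollary}
The lattice of $\LL(\nabla,\bullet)$-logics is isomorphic to the lattice of normal extensions of ${\bf KD}$.
\end{corollary}

\begin{proof}
Here $R^*$ is serial, so the companion just defined extends {\bf KD}. Conversely, $\phi\lra\tau\phi$ is a theorem of {\bf KD}. So a normal $\Gamma\supseteq{\bf KD}$ equals $\{\phi\mid\tau\phi\in\Gamma\cap\LL\}$, and $\Gamma\cap\LL$ is an $\LL$-logic. Both maps preserve inclusion.
\end{proof}

\subsection{A logic without a companion}

Let $\LL=\LL(\Phi)$ be a depth-one language that is not normal, where the members of $\Phi$ have depth at most one. It is nontrivial, so $N$, $\gamma_n$ and $\bd$ are defined. It falls under one of three cases, each of which supplies pictures $X_0\approx X_1$:
\[
\begin{array}{llll}
\text{(I)}&k\geq1:&X_0=\{1\},&X_1=\{2\};\\
\text{(II)}&k=0,\ l\geq1:&X_0=\{0,1\},&X_1=\{0,2\};\\
\text{(III)}&k=l=0,\ 1\leq m<\infty:&X_0=\{1\},&X_1=\{0,1\}.
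\end{array}
\]

The plan is to diagonalize against almost definability. For a suitable formula $\lambda$, our axiom will say that every proposition $x$ disagrees with $\bd\lambda$ at some world where a guard \emph{constructed from $x$} holds. Thanks to the guard, this can be said in $\LL$. It becomes absurd once $\bd\lambda$ itself may be substituted for $x$. To show that no contradiction arises within $\LL$, we use finite and cofinite sets, as in the incompleteness proofs of Thomason~\cite{Thomason72} and van Benthem~\cite{vB79}.

\paragraph{The frame.} The frame $\F$ consists of four worlds $w_1,\dots,w_4$ and four infinite sets, with indices $n\geq1$:
\[
S_1=\{y_n\},\qquad S_2=\{z_n\mid n\text{ even}\},\qquad S_3=\{z_n\mid n\text{ odd}\},\qquad S_4=\{d_n\}.
\]
Put $T_0(n)=\{y_n\}$, and $T_a(n)=\{z_j\in S_{a+1}\mid n<j\leq n+2N\}$ for $a=1,2$. Omitting the nonexistent $w_5$ and $z_0$, let
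\[
\begin{array}{ll}
R(w_i)=S_i\cup\{w_{i+1}\},\qquad& R(z_n)=\{y_n,z_{n-1},d_1,\dots,d_N\},\\[2pt]
R(d_n)=R(y_1)=\emptyset,& R(y_{2n+i})=\bigcup_{a\in X_i}T_a(n)\quad(n\geq1,\ i=0,1).
\end{array}
\]
Each $X_i$ contains exactly one of $1$ and $2$. Hence every world other than the $w_i$ has fewer than $B:=N+3$ successors.

Call a set of worlds \emph{admissible} if it meets each $S_i$ in a finite or cofinite subset of $S_i$. Call a valuation admissible if all its values are. Let $\Lambda_\F$ be the set of members of $\LL$ that are true everywhere in $\F$ under all admissible valuations.

\begin{lemma}\label{lem.adm}
Under an admissible valuation every member of $\LL$ has an admissible extension. Hence $\Lambda_\F$ is an $\LL$-logic.
\end{lemma}

\begin{proof}
The admissible sets form a Boolean algebra. Apply an operator $\chi\in\Phi$ to admissible arguments. The tuple of truth values of the arguments has a constant value $v_i$ on almost all of $S_i$, that is, on all but finitely many of its members. The value of $\chi$ at a world depends only on the tuple there and on the set of tuples at its successors.

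For almost all members of $S_2$, the latter set consists of $v_1$, $v_3$ and the tuples at $d_1,\dots,d_N$. So $\chi$ is almost constant on $S_2$, and similarly on $S_3$ and on $S_4$. At almost all worlds $y_{2n+i}$, $\chi$ has the value it takes on the picture $X_i$ when $0,1,2$ are assigned $v_1,v_2,v_3$. Since $X_0\approx X_1$, this value does not depend on $i$. So $\chi$ is almost constant on $S_1$ as well.

It follows that $\Lambda_\F$ is closed under substitution. The other conditions are immediate.
\end{proof}

\paragraph{Describing the frame.} Let $P_1,\dots,P_4,U_1,\dots,U_4$ be the eight complete conjunctions of literals in three variables. Take further variables $\bar a=a_1,\dots,a_{N-1}$ and $\bar b=b_1,\dots,b_{B-1}$, and define
\[
\begin{array}{l}
g_i=\gamma_B(U_i,\bar b),\qquad \pi_i=P_i\ \ (i=1,4),\qquad \pi_i=\gamma_N(P_i,\bar a)\ \ (i=2,3),\\[2pt]
\rho_4=g_4\land\bb(g_4\vee\pi_4),\\[2pt]
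\rho_i=g_i\land\bd\rho_{i+1}\land\bb(g_i\vee\pi_i\vee\rho_{i+1})\quad(i=3,2,1).
\end{array}
\]
All these formulas are in $\LL$ by Fact~\ref{fact.guard}.

\begin{lemma}\label{lem.pin}
Some admissible valuation makes $\rho_1$ true at $w_1$. Conversely, if a valuation on $\F$ makes $\rho_1$ true at some world, then that world is $w_1$, and both $P_i$ and $\pi_i$ have extension $S_i$, for $i=1,\dots,4$.
\end{lemma}

\begin{proof}
For the first part, make $P_i$ true on $S_i$ and $U_i$ true at $w_i$. Make $a_j$ true only at $d_j$, and $b_j$ true only at the $j$-th element of each $S_i$. Then $g_i$ holds at $w_i$, witnessed by the first $B$ elements of $S_i$. For $i=2,3$, $\pi_i$ holds on $S_i$, witnessed by $d_1,\dots,d_N$. In each case the first argument of the guard fails at all successors. So $\rho_i$ holds at $w_i$, by downward induction on $i$.

For the second part, note that $g_i$, and hence $\rho_i$, can hold only at $w_1,\dots,w_4$. Since $\rho_i$ implies $U_i$, it is incompatible with $\rho_{i+1}$. So for $i<4$, a world satisfying $\rho_i$ has a successor satisfying $\rho_{i+1}$. The only path of four worlds among the $w_j$ is $w_1,w_2,w_3,w_4$. Thus the given world is $w_1$, and $\rho_i$ holds at $w_i$ for all $i$. The members of $S_i$ are successors of $w_i$ at which no $g_j$ holds, so they satisfy $\pi_i$, and hence $P_i$. The eight formulas $P_i,U_i$ are pairwise incompatible, and the eight sets $S_i,\{w_i\}$ cover the frame. Therefore $P_i$ and $\pi_i$ hold nowhere outside $S_i$.
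\end{proof}

\paragraph{The guard of a proposition.} For any formula $\sigma$, define
\[
\begin{array}{rcl}
t_0(\sigma)&=&(\pi_2\vee\pi_3)\land\bd(P_1\land\sigma),\\[2pt]
t_{j+1}(\sigma)&=&\big(\pi_2\land\bd(P_3\land t_j(\sigma))\big)\vee\big(\pi_3\land\bd(P_2\land t_j(\sigma))\big),\\[2pt]
G(\sigma)&=&\gamma_N\big(P_1\land\neg\sigma,\ t_1(\sigma)\vee t_2(\sigma),\ \dots,\ t_{2N-3}(\sigma)\vee t_{2N-2}(\sigma)\big).
\end{array}
\]
For $N=1$ the last guard has only its first argument. If $\sigma\in\LL$, these formulas are in $\LL$ by Fact~\ref{fact.guard}. For every $\sigma$,
\begin{equation}\label{eq.G}
\vDash G(\sigma)\to P_1\land\neg\sigma .
\end{equation}
Let $\lambda=P_3$ in cases (I) and (II), and $\lambda=P_1$ in case (III).

\begin{lemma}\label{lem.next}
Suppose a valuation on $\F$ makes $\rho_1$ true at $w_1$, and $n$ is the largest index with $y_n\vDash\sigma$. Then $y_{2n}\vDash G(\sigma)\land\neg\bd\lambda$ and $y_{2n+1}\vDash G(\sigma)\land\bd\lambda$.
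\end{lemma}

\begin{proof}
By Lemma~\ref{lem.pin} and induction on $j$, the extension of $t_j(\sigma)$ is $\{z_{i+j}\mid y_i\vDash\sigma\}$. By the choice of $n$, the world $z_{n+j}$ satisfies $t_j(\sigma)$ but no $t_{j'}(\sigma)$ with $j'<j$. So for $1\leq h\leq N$, both $z_{n+2h-1}$ and $z_{n+2h}$ lie in cell $h$ of the arguments of $G(\sigma)$. Each of $y_{2n}$ and $y_{2n+1}$ sees one of these two worlds. Moreover $y_{2n}$ and $y_{2n+1}$ satisfy $P_1\land\neg\sigma$, since $2n>n$. None of their successors does, since their only possible successor in $S_1$ is $y_n$. Thus both satisfy $G(\sigma)$.

In cases (I) and (II), neither world is in $S_3$, and only $y_{2n+1}$ sees a member of $S_3$. In case (III) we have $\bd=\Diamond$, and only $y_{2n+1}$ sees a member of $S_1$.
\end{proof}

\paragraph{The axiom.} With two more variables $u$ and $x$, let
\[
\begin{array}{rcl}
\rho&=&\rho_1\land\bd(G(u)\land\bd\lambda)\land\bd(G(u)\land\neg\bd\lambda),\\[2pt]
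\alpha&=&\rho\land\bd(P_1\land x)\land\bd(P_1\land\neg x)\ \to\ \bd(G(x)\land\bd\lambda)\vee\bd(G(\neg x)\land\neg\bd\lambda).
\end{array}
\]
Each $\bd\lambda$ here is conjoined, possibly after negation, with a guard, and $\rho_1$ implies the guard $g_1$. So $\rho$ and $\neg\alpha$, and hence $\alpha$, are in $\LL$ by Fact~\ref{fact.guard}.

\begin{proposition}\label{prop.diag}
We have $\alpha\in\Lambda_\F$ and $\neg\rho\notin\Lambda_\F$. But every normal modal logic containing $\alpha$ contains $\neg\rho$.
\end{proposition}

\begin{proof}
Suppose the antecedent of $\alpha$ holds at some world under an admissible valuation. By Lemma~\ref{lem.pin} this world is $w_1$, which sees all of $S_1$, and both $x$ and $\neg x$ hold somewhere in $S_1$. By admissibility, one of them holds at only finitely many members of $S_1$. If it is $x$, then Lemma~\ref{lem.next} with $\sigma=x$ gives the first disjunct of the consequent. If it is $\neg x$, the same lemma with $\sigma=\neg x$ gives the second. Hence $\alpha\in\Lambda_\F$.

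Next, take the admissible valuation of Lemma~\ref{lem.pin} and make $u$ true only at $y_1$. By Lemma~\ref{lem.next}, $\rho$ holds at $w_1$. Hence $\neg\rho\notin\Lambda_\F$.

Finally, substitute $\bd\lambda$ for $x$ in $\alpha$. By~(\ref{eq.G}), both $G(\bd\lambda)\land\bd\lambda$ and $G(\neg\bd\lambda)\land\neg\bd\lambda$ are unsatisfiable, so the consequent becomes equivalent to $\bot$. Again by~(\ref{eq.G}), $\rho$ implies $\bd(P_1\land\bd\lambda)$ and $\bd(P_1\land\neg\bd\lambda)$, so the antecedent becomes equivalent to $\rho$. This instance of $\alpha$ is therefore equivalent in {\bf K} to $\neg\rho$.
\end{proof}

By Lemma~\ref{lem.adm} and Prop.~\ref{prop.diag}, the least $\LL$-logic containing $\alpha$ is included in $\Lambda_\F$, and so omits $\neg\rho$. A companion would have to contain $\neg\rho$, so there is none. This shows that (iv) implies (i), and completes the proof of Thm.~\ref{thm.dich}.

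\begin{corollary}
There is a finitely axiomatizable contingency logic that is not the contingency fragment of any normal modal logic. In particular, it is not the contingency logic of any class of Kripke frames, general frames or modal algebras.
\end{corollary}

\section{Adding dynamic operators}\label{sec.dynamic}

An \emph{action model} $E$ is a finite set of actions with a binary relation $\rightsquigarrow$ and a precondition $\mathrm{pre}(\eps)$ for each action $\eps$. The update of $\M$ by $E$ has the worlds $(s,\eps)$ with $\M,s\vDash\mathrm{pre}(\eps)$. Such a world has the valuation of $s$, so there is no factual change, and it sees $(t,\eps')$ iff $sRt$ and $\eps\rightsquigarrow\eps'$. The formula $[E,\eps]\phi$ holds at $s$ iff $\phi$ holds at $(s,\eps)$ whenever that world exists. The public announcement $[\psi]\phi$ is the case of a single reflexive action with precondition $\psi$.

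If $\phi$ and the preconditions are modal formulas, then $[E,\eps]\phi$ is equivalent to a modal formula~\cite{BMS98}, with which we identify it. A language $\LL$ is \emph{closed under action models} if this formula is in $\LL$ whenever $\phi$ and the preconditions are. Closure under announcements is defined likewise. Without such closure, no reduction axioms can eliminate the dynamic operators within $\LL$.

\subsection{Announcements}

The following extends the closure results for $\LL(\nabla)$ in~\cite{FWD15} and for $\LL(\bullet)$ and $\LL(\nabla,\bullet)$ in~\cite{Fan18}.

\begin{proposition}\label{prop.pal}
A depth-one language is closed under announcements iff $e=1$ or $k=m=0$.
\end{proposition}

\begin{proof}
We first show that closure is equivalent to the condition
\[
(\dagger)\qquad X\approx Y\text{ and }0\in Z\text{ imply }X\cap Z\approx Y\cap Z .
\]
Assume $(\dagger)$ and let $\psi,\phi\in\LL$. A rewiring preserves the extension of $\psi$. On the restricted model it induces either no change or a rewiring. So $[\psi]\phi$ is invariant, and lies in $\LL$ by Prop.~\ref{prop.rewire}. Conversely, let $\chi$ be a generator of depth at most one and $q$ a new variable. Then $[q]\chi$ is equivalent to a formula of depth at most one. When $q$ holds exactly on $Z$, its value on $X$ is that of $\chi$ on $X\cap Z$. So if all these formulas are in $\LL$, then $(\dagger)$ holds.

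Intersecting with $Z$ preserves the loop status and does not raise the rank. By Lemma~\ref{lem.param}(i), $(\dagger)$ therefore holds if $e=1$. It also holds if $e=k=m=0$, for then distinct related pictures have loops and lie in $C$. In the remaining case, $e=0$, and $\{1\}$ is related to $\{0\}$ or to $\{0,1\}$. Then $(\dagger)$ fails for $Z=\{0\}$.
\end{proof}

\subsection{Action models}

\begin{theorem}\label{thm.action}
The only depth-one languages closed under action models are $\LL(\emptyset)$, $\LL(\nabla,\bullet)$ and $\LL(\Diamond)$.
\end{theorem}

\begin{proof}
Closure is clear for $\LL(\emptyset)$ and $\LL(\Diamond)$. For $\LL(\nabla,\bullet)$, a proper rewiring switches some $R(s)$ between $\emptyset$ and $\{s\}$, and preserves the extensions of the preconditions. So the two updates have the same worlds and valuation. They also have the same arrows, except within the set $D$ of worlds of the form $(s,\eps)$. No arrow leaves $D$, and the valuation is constant on $D$. By induction, every formula built with $\nabla$ and $\bullet$ is constant on $D$ and has the same extension in both updates; in the modal steps, $\nabla\psi$ and $\bullet\psi$ are false throughout $D$. Hence $[E,\eps]\phi$ is invariant, and Prop.~\ref{prop.rewire} applies.

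The language $\LL(\dead)$ is excluded by Prop.~\ref{prop.pal}. Every remaining language $\LL$ is nontrivial and has $(k,l,m)\neq(0,0,0)$. Choose $X_0\approx X_1$ as in cases (I)--(III) of Sec.~\ref{sec.ext}, now allowing $m=\infty$ in (III). For $i=0,1$, let $\M_i$ have the worlds $0,1,2,d_1,\dots,d_N,f_1,\dots,f_N$, with a variable $q_w$ true exactly at $w$ for each world $w$. Put $R(0)=X_i$, let $1$ see all the $d_h$ and $f_h$, and let the other worlds be dead ends. Then $\M_1$ is a rewiring of $\M_0$.

Let $E$ have actions $\eps$, $\eps_h$ and $\eta_h$ for $1\leq h\leq N$, with arrows $\eps\rightsquigarrow\eps_h\rightsquigarrow\eta_h$ and
\[
\mathrm{pre}(\eps)=q_0,\qquad\mathrm{pre}(\eps_h)=q_1,\qquad\mathrm{pre}(\eta_h)=q_{d_1}\vee\dots\vee q_{d_N}\vee q_{f_h}.
\]
In case (III), add an action $\eps'$ with precondition $q_0$ and the arrow $\eps\rightsquigarrow\eps'$. By Fact~\ref{fact.guard}, $\LL$ contains
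\[
\begin{array}{l}
\beta_h=\gamma_N(q_1,q_{d_1},\dots,q_{d_{N-1}})\land\bd q_{f_h},\\[2pt]
\theta=\gamma_N(q_0,\beta_1,\dots,\beta_{N-1}),\qquad \phi=\theta\land\bb(q_0\to\theta).
\end{array}
\]
In the update of $\M_0$, the successors of $(0,\eps)$ are exactly the worlds $(1,\eps_h)$. Each satisfies its own $\beta_h$, no other $\beta_{h'}$, and $\neg q_0$. So $\phi$ holds at $(0,\eps)$. In the update of $\M_1$, the world $(0,\eps)$ is a dead end in cases (I) and (II), so $\theta$ fails there. In case (III) it sees the dead end $(0,\eps')$, which satisfies $q_0\land\neg\theta$. In all cases $\phi$ fails at $(0,\eps)$. Thus $[E,\eps]\phi$ is not invariant, and is not in $\LL$.
\end{proof}

So the action model operators can indeed be eliminated in $\LL(\nabla,\bullet)$, as anticipated in~\cite{Fan18}. Over the class of all models, this is impossible with contingency alone and with accident alone.

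\section{Concluding words}

We have listed all languages that are generated, over Kripke models with one relation, by the Boolean connectives and operators of depth one. Six of them are normal modal logics in another notation. In all the others interpolation fails, and some extension of the minimal logic by one axiom has no normal companion. The language of contingency and accident has two characterizations: it is the least language containing contingency that has interpolation, and it is the only depth-one language strictly between propositional and full modal logic that is closed under action models.

Several questions remain open. Our classification does not cover several accessibility relations. The frame in Sec.~\ref{sec.ext} is not transitive, and we do not know whether every extension of the contingency logic of transitive frames has a companion. Nor do we know whether one can decide, for a given contingency axiom, if the logic it axiomatizes has a companion.

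\end{document}
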